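\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pol}{pol}

\begin{document}

\title{Which factor does gradient flow select in the\\ symmetric low-rank matrix factorization problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient flow for symmetric matrix factorization is regarded as exactly solvable because the product $XX^T$ obeys a Riccati equation. The product determines the factor $X\in\R^{n\times r}$ only up to an orthogonal matrix, so it does not reveal which of the minimizers the flow reaches. We study this missing component. For $r\le n$, we prove that the flow is solvable by quadratures if and only if $r\le 2$ or the target is a multiple of the identity. In all other cases, no nonzero entry of the limit is a differentially algebraic function of the initial condition. This excludes finite formulas, explicit or implicit, in elementary functions and solutions of algebraic differential equations, and it applies even to rank-one targets. The proof computes the differential Galois group of the flow from its singularities in complex time. We then show that a simple rule emerges for an initialization of small size $\alpha$: the orthogonal component of the limit is the polar factor of the result of $\log(1/\alpha)$ power iterations. The error is $O(1/\log(1/\alpha))$, uniformly in the gaps between the positive eigenvalues. As $\alpha\to0$, the rule reduces to Gram--Schmidt orthogonalization of the initial condition.
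\end{abstract}

\section{Introduction}

Matrix factorization is one of the few non-convex learning problems whose training dynamics can be written down. Under gradient flow, the product $XX^T$ satisfies a Riccati equation with an explicit solution. This fact underlies the classical analysis of Oja's flow~\cite{yan} and recent studies of incremental learning and quadratic networks~\cite{min,martin}. Exact solutions for two-layer linear networks are likewise formulas for products of weight matrices~\cite{fukumizu,tarmoun,domine}. Mohammadi, Tinati, Tu, Soltanolkotabi, and Jovanovi\'c~\cite{source} transformed the Riccati equation into a cascade of three subsystems and identified the initial conditions from which it reaches the optimum. They also proved that the factor itself converges to \emph{some} minimizer.

Which minimizer is it? The minimizers form an orbit of the orthogonal group, and the passage from $X$ to $XX^T$ removes precisely the coordinate along this orbit. Yet $X$ is what training returns. Its columns are the neurons of a quadratic network, and operations such as pruning or averaging two trained models depend on more than $XX^T$. Formulas for the factor are available when the initialization is aligned with the target, so that the dynamics split into scalar equations~\cite{saxe,tarmoun}. Analyses of small initialization describe the learned subspaces and singular values~\cite{stoger,li,min}. To our knowledge, it has not been determined whether a formula exists in general, nor which factor a small initialization selects.

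In this letter, we settle both points. First, for every target and width, we decide whether the flow is solvable by quadratures. Apart from multiples of the identity, the answer depends only on the width, and it is negative from width three onward. Second, in the unsolvable cases we prove a stronger statement about the map from the initial condition to the limit: like Euler's Gamma function, it is not differentially algebraic. Third, we give an approximate formula for this map at small initialization, which remains valid when eigenvalues of the target approach each other.

Our methods draw on several sources. The orthogonal component is a holonomy in the sense of Uhlmann~\cite{uhlmann}. The use of monodromy and differential Galois groups to obstruct solvability is classical~\cite{ziglin,morales,khovanskii}, and the passage to derivatives with respect to a parameter follows an idea from parameterized Galois theory~\cite{cassidy,cassidysinger}. The step specific to our problem is the computation of the group. Each singular value of a large initial condition creates a singularity at a negative time, and continuation around this singularity reflects the factor. We compute the angles between the mirrors to first order and find that they are not real. A single calculation thus covers all targets, regardless of rank, multiplicities, or arithmetic relations between eigenvalues.

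Section~\ref{sec.form} formulates the problem. Section~\ref{sec.orth} derives the dynamics of the orthogonal component and treats the solvable cases. Section~\ref{sec.main} states the main results, Section~\ref{sec.ex} gives two examples, and Section~\ref{sec.conc} concludes. Longer proofs are in the appendix.

\section{Problem formulation}\label{sec.form}

For a symmetric $M\in\R^{n\times n}$, the gradient flow of $\frac14\norm{XX^T-M}_F^2$ over $X\in\R^{n\times r}$ is $\dot X=(M-XX^T)X$. As in~\cite{source}, we write $M=V\Lambda V^T$ with $V$ orthogonal and
\[
\Lambda=\diag(\lambda_1,\ldots,\lambda_n)=\diag(\Lambda_1,-\Lambda_2),\qquad \lambda_1\ge\cdots\ge\lambda_n,
\]
where $\Lambda_1$ contains the $r^\star$ positive eigenvalues. The variable $Z=V^TX$ satisfies
\begin{equation}\label{eq.flow}
\dot Z=(\Lambda-ZZ^T)Z,\qquad Z(0)=Z_0 .
\end{equation}
The rows of $Z(t)$ stay in the row space of $Z_0$, so widths $r>n$ reduce to $r=n$. We assume $r\le n$ throughout.

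Trajectories of~\eqref{eq.flow} are bounded, and bounded trajectories of analytic gradient flows converge~\cite{loj}. Our object of study is the \emph{selection map} $\cS(Z_0):=\lim_{t\to\infty}Z(t)$. For every orthogonal $Q\in\R^{r\times r}$, it satisfies
\begin{equation}\label{eq.equiv}
\cS(Z_0Q)=\cS(Z_0)Q,\qquad \cS(Z(t))=\cS(Z_0).
\end{equation}
Let $Z_1$ contain the first $r^\star$ rows of $Z$ and $Z_2$ the others, with the same convention for other $n\times r$ matrices. The initial condition is \emph{well-aligned} if $Z_1(0)$ has rank $r^\star$. In this case~\cite[Corollary~1]{source},
\begin{equation}\label{eq.G}
\cS(Z_0)=\begin{bmatrix}\Lambda_1^{1/2}\,G(Z_0)\\0\end{bmatrix},\qquad G(Z_0)G(Z_0)^T=I_{r^\star},
\end{equation}
and the question is to determine $G(Z_0)$.

We use two standard notions of a closed form.

\begin{definition}
A function of $t$ is \emph{Liouvillian}, or solvable by quadratures, if near some $t\ge 0$ it belongs to a field of meromorphic germs built from $\C(t)$ in finitely many steps. Each step adjoins an algebraic element, an integral, or the exponential of an integral of an element of the current field.
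\end{definition}

\begin{definition}
An analytic function on a connected open subset of $\R^d$ is \emph{differentially algebraic} if the function and all its partial derivatives generate a field of finite transcendence degree over $\C$.
\end{definition}

The second class is much larger than the first. It contains all analytic solutions of algebraic differential equations in one variable, such as Bessel, hypergeometric, elliptic, and Painlev\'e functions with fixed parameters. By the chain rule, it is closed under arithmetic, composition, and the solution of nondegenerate implicit equations; see also~\cite{ostrowski}.

\section{Dynamics of the orthogonal component}\label{sec.orth}

\subsection{Change of variables}

The next proposition is a factored form of the known solution of the Riccati equation~\cite{yan,min,martin}. It involves the matrix
\begin{equation}\label{eq.K}
K(t):=I+2\int_0^t Z_0^Te^{2\Lambda\tau}Z_0\,d\tau ,
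\end{equation}
whose entries lie in the field $F:=\C(t,e^{\lambda_1t},\ldots,e^{\lambda_nt})$.

\begin{proposition}\label{prop.W}
The solution of~\eqref{eq.flow} is $Z(t)=e^{\Lambda t}Z_0W(t)$, where
\begin{equation}\label{eq.W}
\dot W=-\tfrac12K^{-1}\dot K\,W,\qquad W(0)=I,
\end{equation}
and $W^TKW=I$. If $K=LL^T$ is the Cholesky factorization, then $R:=L^TW$ is orthogonal and
\begin{equation}\label{eq.R}
Z=e^{\Lambda t}Z_0L^{-T}R,\qquad \dot R=\tfrac12\big(\dot L^TL^{-T}-L^{-1}\dot L\big)R .
\end{equation}
\end{proposition}

\begin{proof}
Along~\eqref{eq.W}, the derivative of $W^TKW$ vanishes, so $WW^T=K^{-1}$. For $Z=e^{\Lambda t}Z_0W$, we have $Z^TZ=\frac12W^T\dot KW$. Hence $\dot W=-WZ^TZ$, which gives~\eqref{eq.flow}. Differentiating $L^TW$ gives~\eqref{eq.R}.
\end{proof}

The product $ZZ^T=e^{\Lambda t}Z_0K^{-1}Z_0^Te^{\Lambda t}$ has entries in $F$, and so do the three cascade variables of~\cite{source}. The equation for $R$ is a further subsystem, which does not feed back into the others.

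\subsection{Solvable cases}\label{sec.solv}

If $r=1$ or $M$ is a multiple of the identity, the matrices $K(t)$ commute and $W=K^{-1/2}$. If $r=2$, let $x:=K_{12}/K_{11}$ and $y:=\sqrt{\det K}/K_{11}$. Then $(L^{-1}\dot L)_{21}=\dot x/y$, and~\eqref{eq.R} gives
\begin{equation}\label{eq.angle}
R=\begin{bmatrix}\cos\vartheta&\sin\vartheta\\-\sin\vartheta&\cos\vartheta\end{bmatrix},
\qquad \vartheta(t)=\frac12\int_0^t\frac{\dot x(\tau)}{y(\tau)}\,d\tau .
\end{equation}
The angle is half of the signed hyperbolic area above the curve $(x,y)$ in the upper half-plane. We next show that this list of solvable cases is complete.

\section{Main results: the selected factor}\label{sec.main}

\subsection{Non-existence of closed forms}

We call $Y\in\R^{n\times r}$ \emph{coupled} if it has $r$ distinct positive singular values and its left singular vectors satisfy $u_i^T\Lambda u_j\ne0$ for all $1\le i<j\le r$. We call $Z_0$ \emph{generic} if $Z_0=\alpha Y$, where $Y$ is coupled and $\alpha>0$ is transcendental over the field $\mathbb Q(\Lambda,Y)$ generated by the entries of $\Lambda$ and $Y$. For a coupled $Y$, this excludes only countably many scales.

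\begin{theorem}\label{thm.traj}
If $r\le2$ or $M$ is a multiple of the identity, every trajectory of~\eqref{eq.flow} is Liouvillian. In all other cases, almost every $Z_0$ is generic, and for generic $Z_0$ a linear combination of the entries of $Z(t)$ is Liouvillian only if it vanishes identically. For $r\ge5$, this remains true if one may also adjoin solutions of homogeneous second-order linear differential equations over the current field.
\end{theorem}

\begin{proof}
See Appendix~\ref{app.thms}.
\end{proof}

A trajectory without a closed form could still have a simple limit. The next theorem rules this out.

\begin{theorem}\label{thm.limit}
Suppose that $M$ is not a multiple of the identity, and let $u\in\R^n$ and $v\in\R^r$. Let $\mathcal U\subset\R^{n\times r}$ be a connected open set on which $h(Z_0):=u^T\cS(Z_0)v$ does not vanish identically.
\begin{enumerate}
\item[(i)] If $r\ge3$, then $h$ is not differentially algebraic on $\mathcal U$.
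\item[(ii)] If $r=2$, then $h$ is not algebraic on $\mathcal U$.
\end{enumerate}
In particular, these conclusions hold for every entry of $G$ in~\eqref{eq.G}, on every nonempty connected open set of well-aligned initial conditions.
\end{theorem}

\begin{proof}
See Appendix~\ref{app.thms}.
\end{proof}

\begin{remark}[Implicit regularization]
Let $r\ge3$ and $1\le r^\star\le r$ in Theorem~\ref{thm.limit}. There is no differentially algebraic penalty $\Psi$ such that $\cS(Z_0)$ is a nondegenerate minimizer of $\Psi(\cdot,Z_0)$ over the optimal set for an open set of well-aligned $Z_0$. Indeed, $\cS$ is continuous there, because $Z_1(t)$ converges locally uniformly~\cite[Theorem~1]{source}. It would therefore be a differentially algebraic implicit function. Theorem~\ref{thm.limit} does not exclude infinite series or definite integrals, which can also represent the Gamma function.
\end{remark}

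\begin{remark}[Linear networks]
Consider the gradient flow of $\frac12\norm{AB^T-N}_F^2$ from a balanced initial condition $A(0)=\alpha U_A\Sigma$, $B(0)=\alpha U_B\Sigma$, where $U_A$ and $U_B$ have $r\ge3$ orthonormal columns and $\Sigma$ is diagonal. Since $A^TA=B^TB$ is preserved, $X=[A^T~B^T]^T/\sqrt2$ follows the symmetric flow with $M=\left[\begin{smallmatrix}0&N\\N^T&0\end{smallmatrix}\right]$. The initial condition is coupled if $\Sigma$ has distinct positive entries and the symmetric part of $U_A^TNU_B$ has no zero off the diagonal. For all but countably many $\alpha$, the weights are then not Liouvillian, although their product is explicit~\cite{fukumizu}.
\end{remark}

\subsection{The Galois group of the flow}

Both theorems follow from one computation. Let $\cR_m:=\C[\delta]/(\delta^{m+1})$, and let $W^{[m]}(t)$ be the Taylor polynomial of order $m$ in $\delta$ of the solution of~\eqref{eq.W} associated with $(1+\delta)Z_0$. The coefficients of $W^{[m]}$ generate a field $E_m$ over $F$. Let $\cG_m$ be the group of automorphisms of $E_m$ that fix $F$ and commute with $d/dt$. Since they preserve~\eqref{eq.W} and the identity $W^TKW=I$, they act by $W^{[m]}\mapsto W^{[m]}g$ with
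\[
g\in O(r,\cR_m):=\{g\in\cR_m^{r\times r}\mid g^Tg=I\}.
\]

\begin{proposition}\label{prop.gal}
Let $Z_0$ be generic. If $r\ge2$, then $\cG_0=O(r,\C)$. If $r\ge3$, then $\cG_m=O(r,\cR_m)$ for every $m\ge0$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app.gal}.
\end{proof}

The group is thus as large as orthogonality permits. The threshold $r=3$ is the width at which rotations stop commuting.

\subsection{Small initialization}

For a matrix $B$ of full row rank, let $\pol(B):=(BB^T)^{-1/2}B$ be its polar factor.

\begin{theorem}\label{thm.small}
Let $1\le r^\star\le r$ and $\kappa\ge1$. Suppose that the eigenvalues of $\Lambda_1$ lie in $[1/\kappa,\kappa]$, that $\norm{Y}_2\le\kappa$, and that $Y_1Y_1^T\succeq\kappa^{-2}I$. Then, for all $\alpha\in(0,1)$,
\[
\big\|G(\alpha Y)-\pol\big(\Lambda_1^{\log(1/\alpha)}\,Y_1\big)\big\|_2\le\frac{C}{\log(1/\alpha)},
\]
where $C$ depends only on $\kappa$ and $r^\star$.
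\end{theorem}

\begin{proof}
See Appendix~\ref{app.small}.
\end{proof}

The constant does not depend on $n$, $r$, $\Lambda_2$, or the gaps between the eigenvalues of $\Lambda_1$. It is known that the early phase of training resembles a power method~\cite{stoger}. Theorem~\ref{thm.small} shows that a power method also describes the final factor, and it identifies the number of iterations. For comparison, the minimizer nearest to $\alpha Y$ in the Frobenius norm has $G=\pol(\Lambda_1^{1/2}Y_1)$. Gradient flow replaces the exponent $1/2$ by $\log(1/\alpha)$.

\begin{corollary}\label{cor.GS}
Let $Y$ be well-aligned. Write $Y_1=L_0Q_0$, where $Q_0Q_0^T=I$ and $L_0$ is block lower triangular, with one symmetric positive definite diagonal block for each distinct eigenvalue of $\Lambda_1$. Then $G(\alpha Y)\to Q_0$ as $\alpha\to0$. If the eigenvalues of $\Lambda_1$ are simple, $Q_0$ is the Gram--Schmidt orthonormalization of the rows of $Y_1$.
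\end{corollary}

\begin{proof}
See Appendix~\ref{app.small}.
\end{proof}

\section{Examples}\label{sec.ex}

\begin{example}
Over-parameterization alone can destroy solvability. Let
\[
\Lambda=\diag(1,0,0),\qquad Y=\begin{bmatrix}1&4&6\\2&2&-6\\2&-4&3\end{bmatrix}.
\]
The columns of $Y$ are orthogonal, with norms $3$, $6$, $9$ and nonzero first entries, so $Y$ is coupled. The trajectory that starts from the first column of $\alpha Y$ is elementary. With two columns, it is given by the quadrature~\eqref{eq.angle}. With all three columns and transcendental $\alpha$, none of its nine entries is Liouvillian.
\end{example}

\begin{example}
The limit in Corollary~\ref{cor.GS} is discontinuous in the target. Let $\Lambda_1=\diag(\lambda,1)$ with $\lambda\in[1,2]$, and let $Y_1=\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$. By Theorem~\ref{thm.small}, $G(\alpha Y)$ is within $O(1/\log(1/\alpha))$, uniformly in $\lambda$, of the rotation of the form~\eqref{eq.angle} with
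\[
\tan\vartheta=\frac{\lambda^{\log(1/\alpha)}-1}{\lambda^{\log(1/\alpha)}+2}.
\]
The limiting angle is $0$ for $\lambda=1$ and $\pi/4$ for every $\lambda>1$. The transition occurs when $\lambda-1$ is of order $1/\log(1/\alpha)$.
\end{example}

\section{Concluding remarks}\label{sec.conc}

We have shown that the exact solvability of symmetric matrix factorization is a property of the product $XX^T$. It extends to the factor only for widths one and two and for multiples of the identity. In the remaining cases, the selected minimizer has no differentially algebraic description, although it follows a simple rule at small initialization.

Questions left open include (i) the Galois group for initial conditions that are not coupled; (ii) the optimal rate and the dependence on $\kappa$ in Theorem~\ref{thm.small}; and (iii) the factor selected by gradient descent with a fixed stepsize.

\appendix

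\subsection{Background on differential Galois theory}

Let $F'\supset\C$ be a differential field of meromorphic germs, and let $W$ be a fundamental matrix of a linear system with coefficients in $F'$. The field $E=F'(W)$ is called a Picard--Vessiot extension of $F'$. Its Galois group consists of the automorphisms that fix $F'$ and commute with differentiation. We use the following facts~\cite[Chapter~1]{vdps}.
\begin{enumerate}
\item[(F1)] The Galois group acts by $W\mapsto Wg$. It is a linear algebraic group whose dimension is the transcendence degree of $E$ over $F'$.
\item[(F2)] If $E'$ is an intermediate differential field, then $E$ is Picard--Vessiot over $E'$. Thus, the transcendence degree of $E'$ over $F'$ is the codimension of the subgroup that fixes $E'$.
\item[(F3)] If $E'$ is itself Picard--Vessiot over $F'$, restriction to $E'$ is a surjective homomorphism between the algebraic Galois groups over $F'$.
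\end{enumerate}
These facts apply to $E_m$ after matrices over $\cR_m$ are identified with block triangular Toeplitz matrices. The elements of $F$ are single-valued on $\C$. Hence analytic continuation along a loop that avoids the zeros of $\det K$ defines an element of $\cG_m$, namely the Taylor polynomial in $\delta$ of the monodromy matrix of $W$.

We also use that a linear algebraic group contains the unipotent parts of its elements, and that homomorphisms preserve unipotent parts~\cite[Section~15.3]{humphreys}.

\subsection{Computation of the Galois group}\label{app.gal}

\subsubsection{Monodromy for large initial conditions}

Let $Y$ be coupled. Right multiplication of $Y$ by an orthogonal matrix conjugates $W$, so we may take $Y=U\Sigma$ with $U^TU=I$ and $\Sigma=\diag(\sigma_1,\ldots,\sigma_r)$. Define
\[
B:=U^T\Lambda U,\qquad p_i:=-\sigma_i^{-2},\qquad \epsilon:=\alpha^{-2},\qquad z:=2t/\epsilon .
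\]
For $Z_0=\alpha Y$, equation~\eqref{eq.K} gives
\begin{equation}\label{eq.Kt}
\tilde K:=\Sigma^{-1}K\Sigma^{-1}=\Sigma^{-2}+\int_0^zU^Te^{\epsilon\Lambda\zeta}U\,d\zeta
=D+\frac{\epsilon z^2}{2}B+O(\epsilon^2),
\end{equation}
where $D:=\diag(z-p_i)$. This matrix is entire in $(z,\epsilon)$. With a prime denoting $d/dz$, the matrix $\tilde W:=\Sigma W$ solves $\tilde W'=-\frac12\tilde K^{-1}\tilde K'\tilde W$ with $\tilde W(0)=\Sigma$, and it has the same monodromy as $W$.

Let $\ell_i$ be a loop that goes from $z=0$ through the upper half-plane to a small circle around $p_i$, follows the circle counterclockwise, and returns along the same path. For small $|\epsilon|$, the loop avoids the zeros of $\det\tilde K$, and its monodromy matrix $g_i(\epsilon)\in O(r,\C)$ is analytic in $\epsilon$.

\begin{lemma}\label{lem.mono}
For small $|\epsilon|$, we have $g_i=I-2\nu_i\nu_i^T$, where $\nu_i(\epsilon)\in\C^r$ is analytic, $\nu_i^T\nu_i=1$, and $\nu_i(0)$ is the $i$th coordinate vector. Moreover, for $i\ne j$,
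\begin{equation}\label{eq.c}
c_{ij}:=\nu_i^T\nu_j=\pm\frac{\pi\sqrt{-1}}{8}\,(p_i-p_j)B_{ij}\,\epsilon+O(\epsilon^2).
\end{equation}
\end{lemma}

\begin{proof}
By Rouch\'e's theorem, $\det\tilde K$ has exactly one zero, which is simple, inside the circle around $p_i$. The adjugate of $\tilde K$ has rank one there. Thus $\tilde K^{-1}\tilde K'$ has a simple pole whose residue has rank one and trace one. The residue of our system is therefore diagonalizable, with eigenvalues $-1/2,0,\ldots,0$. No two of these differ by a nonzero integer, so the local monodromy is conjugate to the exponential of $2\pi\sqrt{-1}$ times the residue~\cite[Chapter~4]{coddington}, that is, to $\diag(-1,1,\ldots,1)$. A complex orthogonal matrix of this type is $I-2\nu_i\nu_i^T$ with $\nu_i^T\nu_i=1$. At $\epsilon=0$ we have $\tilde W=D^{-1/2}$, which identifies $\nu_i(0)$. Normalizing the $i$th column of $I-g_i$ gives an analytic choice of $\nu_i$.

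Along any fixed path that avoids the points $p_1,\ldots,p_r$, write $\tilde W=D^{-1/2}(I+\epsilon J+O(\epsilon^2))$ with $J(0)=0$. Substituting~\eqref{eq.Kt} yields
\[
J'=-\tfrac12D^{-1/2}\Big(zB-\frac{z^2}{2}BD^{-1}\Big)D^{-1/2}.
\]
The $(i,j)$ entry and its expansion at infinity are
\[
J'_{ij}=-\frac{B_{ij}}{2}\,\frac{z-\dfrac{z^2}{2(z-p_j)}}{\sqrt{(z-p_i)(z-p_j)}}
=-\frac{B_{ij}}{2}\Big(\frac12+\frac{p_i-p_j}{4z}+O(z^{-2})\Big).
\]
Let $\ell$ be the concatenation of $\ell_i$ and $\ell_j$, in the order that makes it homotopic to a large circle in $\C\setminus\{p_i,p_j\}$. Since $J'_{ij}$ has no other finite singularities,
\[
\oint_\ell J_{ij}'\,dz=-\frac{\pi\sqrt{-1}}{4}(p_i-p_j)B_{ij}.
\]
Continuation along $\ell$ changes the sign of the $i$th entry of $D^{-1/2}$. Hence the $(i,j)$ entry of the monodromy along $\ell$ is $-\epsilon\oint_\ell J'_{ij}\,dz+O(\epsilon^2)$.

This monodromy is also equal to
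\[
g_ig_j=I-2\nu_i\nu_i^T-2\nu_j\nu_j^T+4c_{ij}\nu_i\nu_j^T
\]
or to its transpose $g_jg_i$. Since $c_{ij}=(\nu_i)_j+(\nu_j)_i+O(\epsilon^2)$, the $(i,j)$ entries of these two matrices are $\pm2c_{ij}+O(\epsilon^2)$. Comparing the two expressions proves~\eqref{eq.c}.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop.gal}}

In Steps 1--3, $Z_0=\alpha Y$ with any sufficiently large real $\alpha$. Step 4 removes this restriction.

\emph{Step 1: the group $\cG_0$.} The vectors $\nu_i$ form a basis of $\C^r$. For $i\neq j$, the plane spanned by $\nu_i$ and $\nu_j$ is nondegenerate because $c_{ij}^2\ne1$. The product $g_ig_j$ is the identity on the orthogonal complement of this plane. On the plane, it is a rotation with eigenvalues $\mu^{\pm1}$, where
\begin{equation}\label{eq.mu}
\mu+\mu^{-1}=4c_{ij}^2-2 .
\end{equation}
Since $Y$ is coupled, \eqref{eq.c} shows that $c_{ij}^2$ has negative real part. Hence $|\mu|\ne1$, and $g_ig_j$ has infinite order. Its powers are Zariski dense in the connected one-dimensional group of rotations of the plane. The Lie algebra of $\cG_0$ thus contains $\nu_i\nu_j^T-\nu_j\nu_i^T$ for all $i<j$, and these matrices span $\so(r,\C)$. As $\cG_0$ also contains a reflection, $\cG_0=O(r,\C)$.

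\emph{Step 2: the group $\cG_1$.} For $m\ge1$, let
\[
\mathfrak n_m:=\{\xi\in\so(r,\C)\mid I+\delta^m\xi\in\cG_m\}.
\]
This is a Zariski closed additive subgroup, hence a subspace. By (F3), truncation maps $\cG_m$ onto $\cG_{m-1}$. The kernel of truncation on $O(r,\cR_m)$ is $I+\delta^m\so(r,\C)$. It therefore suffices to prove that $\mathfrak n_m=\so(r,\C)$ for every $m\ge1$.

Replace $\epsilon$ by $\epsilon(1+\delta)^{-2}$. Near $\delta=0$, the matrix $g_1g_2$ is analytically conjugate to $\diag(\mu,\mu^{-1},1,\ldots,1)$, and $d\mu/d\delta\ne0$ by~\eqref{eq.c} and~\eqref{eq.mu}. Its first-order Taylor polynomial, viewed as a $2r\times2r$ matrix, therefore has a nontrivial Jordan block. The unipotent part of this element of $\cG_1$ is nontrivial. It maps to the identity in $\cG_0$, because $g_1g_2$ is diagonalizable at $\delta=0$. Thus $\mathfrak n_1\ne0$.

The subspace $\mathfrak n_1$ is invariant under conjugation by $\cG_0=O(r,\C)$. This action on $\so(r,\C)$ is irreducible: diagonal sign matrices act on the standard basis elements by distinct characters, and permutation matrices permute these elements transitively up to sign. Hence $\mathfrak n_1=\so(r,\C)$.

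\emph{Step 3: higher orders.} Let $m\ge2$ and assume that $\mathfrak n_{m-1}=\so(r,\C)$. For $\xi,\eta\in\so(r,\C)$, lift $I+\delta\xi\in\cG_1$ and $I+\delta^{m-1}\eta\in\cG_{m-1}$ to $\cG_m$. The group commutator of the lifts is $I+\delta^m[\xi,\eta]$. For $r\ge3$, such brackets span $\so(r,\C)$, which completes the induction.

\emph{Step 4: arbitrary transcendental scales.} Let $\alpha$ be transcendental over $\mathbb Q(\Lambda,Y)$, and choose a large $\alpha'$ with the same property. There is a field automorphism $\varsigma$ of $\C$ that fixes $\mathbb Q(\Lambda,Y)$ and sends $\alpha'$ to $\alpha$. Let it act on the coefficients of formal Laurent series at $t=0$. This action commutes with $d/dt$ and maps $F$ onto itself. By~\eqref{eq.K} and~\eqref{eq.W}, the Taylor coefficients of $W^{[m]}$ are polynomials in the scale with coefficients in $\mathbb Q(\Lambda,Y)$. Thus $\varsigma$ maps the matrix $W^{[m]}$ for $\alpha'Y$ to that for $\alpha Y$. If an automorphism $\sigma$ acts on the former by $g$, then $\varsigma\sigma\varsigma^{-1}$ is a Galois automorphism that acts on the latter by $\varsigma(g)$. Since $\varsigma$ maps $O(r,\cR_m)$ onto itself, the proposition follows. \qed

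\subsection{Non-existence results}\label{app.thms}

\begin{lemma}\label{lem.ae}
If $M$ is not a multiple of the identity, almost every $Z_0$ is generic.
\end{lemma}

\begin{proof}
Almost every $Y$ has distinct positive singular values. For such a $Y$ and $i\ne j$, the function $O\mapsto(Ou_i)^T\Lambda(Ou_j)$ is analytic on $SO(n)$. It is nonzero when $Ou_i$ and $Ou_j$ are proportional to the sum and the difference of two unit eigenvectors with different eigenvalues. Hence $OY$ is coupled for almost every $O$. By rotational invariance of Lebesgue measure, almost every $Z_0$ is coupled. Almost every $Z_0$ also has entries that are algebraically independent over $\mathbb Q(\Lambda)$. We can then take $\alpha=|(Z_0)_{11}|$ and $Y=Z_0/\alpha$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm.traj}}

Section~\ref{sec.solv} covers the solvable cases. By Lemma~\ref{lem.ae}, it remains to consider $r\ge3$ and generic $Z_0$. Suppose that $\varphi(Z(t))$ is Liouvillian for a linear functional $\varphi$. Adjoining the corresponding generators to $F$ gives a tower $F=F_0\subset\cdots\subset F_N$ with $\varphi(Z)\in F_N$. Let $\Gamma_j\subset O(r,\C)$ be the Galois group of $F_j(W)$ over $F_j$. We claim that every $\Gamma_j$ contains $SO(r,\C)$. For $j=0$, this is Proposition~\ref{prop.gal}.

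An algebraic step does not change the transcendence degree, so it preserves the claim by (F1). For the other steps, $F_{j+1}$ is Picard--Vessiot over $F_j$, with some Galois group $H$. The field $F_{j+1}(W)$ is Picard--Vessiot over $F_j$ for the direct sum of the two systems. By (F3), its Galois group maps onto both $\Gamma_j$ and $H$, and the kernel of the second map is $\Gamma_{j+1}$. Hence $\Gamma_{j+1}$ is normal in $\Gamma_j$, and $\Gamma_j/\Gamma_{j+1}$ is a quotient of $H$.

For an integral or the exponential of an integral, $H$ is abelian. Then $\Gamma_{j+1}$ contains the commutator subgroup of $SO(r,\C)$, which is all of $SO(r,\C)$ for $r\ge3$. If we adjoin a fundamental matrix of a second-order equation, then $\dim H\le4$. For $r\ge5$, the algebra $\so(r,\C)$ is simple and has dimension at least ten, so it has no proper ideal of codimension at most four. This proves the claim.

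The group $\Gamma_N$ fixes $\varphi(Z)$ and acts on $Z=e^{\Lambda t}Z_0W$ by right multiplication. Thus $\varphi(Zg)=\varphi(Z)$ for all real rotations $g$. Averaging over $g$ gives $\varphi(Z)=0$. \qed

\subsubsection{Proof of Theorem~\ref{thm.limit}}

Suppose that $h$ is differentially algebraic on $\mathcal U$. By Lemma~\ref{lem.ae}, there is a generic $Z_0\in\mathcal U$ with $h(Z_0)\ne0$. Choose rotations $Q_1,\ldots,Q_r$ close to the identity such that the vectors $Q_jv$ form a basis of $\R^r$, and let $\omega(Z):=\cS(Z)^Tu$. By~\eqref{eq.equiv}, $h(ZQ_j)=\omega(Z)^TQ_jv$. Therefore $\omega$ is analytic near $Z_0$, and its entries and their partial derivatives generate a field of some finite transcendence degree $d$. Also, $\omega(Z_0)\ne0$.

Let $L$, $W$, and $R$ correspond to the initial condition $Z_\delta:=(1+\delta)Z_0$, and define
\[
\gamma(t,\delta):=e^{\Lambda t}Z_\delta L^{-T}.
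\]
By~\eqref{eq.R}, the trajectory from $Z_\delta$ is $\gamma R$. Hence~\eqref{eq.equiv} gives $\cS(\gamma)=\cS(Z_\delta)R^T$. Since $\gamma(0,0)=Z_0$, for small $t\geq 0$ and $|\delta|$ we obtain the identity of analytic functions
\begin{equation}\label{eq.key}
W\,\omega(Z_\delta)=L^{-T}\,\omega(\gamma(t,\delta)).
\end{equation}
Let $E'_m$ be the field generated over $F$ by the coefficients of $\delta^0,\ldots,\delta^m$ in~\eqref{eq.key}. We estimate its transcendence degree over $F$ from each side.

The Cholesky factor is obtained from $K$ by arithmetic operations and square roots, with denominators and radicands that do not vanish at $t=0$. The $\delta$-coefficients of $L^{-T}$ and $\gamma$ are therefore algebraic over $F$. By the chain rule, the coefficients of the right-hand side are polynomials in these algebraic elements and in the derivatives of $\omega$ of all orders, evaluated at $\gamma(t,0)$. Any $d+1$ entries of these derivatives satisfy a nontrivial polynomial relation with constant coefficients, which persists on the curve $\gamma(t,0)$. Thus the transcendence degree of $E_m'$ is at most $d$, for every $m$.

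The left-hand side truncates to $W^{[m]}w$, where $w\in\cR_m^r$ is the Taylor polynomial of $\omega(Z_\delta)$. This vector solves a linear system over $F$, so $E'_m$ is a differential subfield of $E_m$. The subgroup that fixes it is the stabilizer of $w$. By (F2), the transcendence degree of $E'_m$ is the dimension of the orbit $\cG_mw$. Choose $\xi\in\so(r,\C)$ with $\xi\omega(Z_0)\ne0$. For $r\ge3$, Proposition~\ref{prop.gal} shows that the linearly independent vectors $\delta^j\xi w$, $0\le j\le m$, are tangent to the orbit. Hence $m+1\le d$ for all $m$. This contradiction proves (i).

If $r=2$ and $h$ is algebraic, we may shrink $\mathcal U$ so that $h$ is analytic and nonzero. The entries of $\omega$ are then algebraic. After a small change of the generic point $Z_0$, the leading coefficients of their defining polynomials do not vanish at $Z_0$. The right-hand side of~\eqref{eq.key} then shows that $E_0'$ is algebraic over $F$. However, the orbit $\cG_0\,\omega(Z_0)$ has positive dimension. This proves (ii).

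Finally, the rows of $G$ are unit vectors and $G(Z_0Q)=G(Z_0)Q$. Hence no entry of $G$ vanishes identically on a nonempty open set. \qed

\subsection{Small initialization results}\label{app.small}

\subsubsection{Proof of Theorem~\ref{thm.small}}

We deform the curve $K(t)$ into a curve of commuting matrices, for which~\eqref{eq.W} is solvable. The effect of the deformation is controlled by the standard curvature identity for parallel transport, which takes the following form.

\begin{lemma}\label{lem.curv}
Let $\cK(s,\theta)\succ0$ and $\cW(s,\theta)$ be smooth, with $\cW^T\cK\cW=I$ and $\partial_\theta\cW=-\frac12\cK^{-1}(\partial_\theta\cK)\cW$. Let $S_s:=\cW^T(\partial_s\cK)\cW$ and $S_\theta:=\cW^T(\partial_\theta\cK)\cW$. Then $\cW^{-1}\partial_s\cW=A-\frac12S_s$, where $A$ is skew-symmetric and
\[
\partial_\theta A=-\tfrac14[S_\theta,S_s].
\]
\end{lemma}

\begin{proof}
Let $a:=\cW^{-1}\partial_\theta\cW=-\frac12S_\theta$ and $b:=\cW^{-1}\partial_s\cW$. Differentiating $\cW^T\cK\cW=I$ in $s$ gives $b+b^T=-S_s$. The last claim is the skew-symmetric part of the identity $\partial_\theta b-\partial_sa=-[a,b]$.
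\end{proof}

Let $k:=\log(1/\alpha)$. Below, norms are spectral norms, and the positive constants $c$, $C$, and those implied by $O(\cdot)$ depend only on $\kappa$ and $r^\star$. Both matrices in the theorem have norm one, so we may assume that $k$ is large.

\emph{Step 1: the deformation.} Put $t=k\theta$ with $\theta\in[\theta_0,\theta_1]:=[1/(2\kappa),2\kappa]$, and let $x_i:=\lambda_i\theta$ for $i\le r^\star$. Equation~\eqref{eq.K} reads $K(k\theta)=I+N+Y_1^Te^{2U^0}Y_1$, where
\begin{align*}
U^0&:=\diag\big(k(x_i-1)-\tfrac12\log\lambda_i\big),\\
N&:=\alpha^2\Big(2\int_0^{k\theta}Y_2^Te^{-2\Lambda_2\tau}Y_2\,d\tau-Y_1^T\Lambda_1^{-1}Y_1\Big).
\end{align*}
Both $N$ and $\partial_\theta N$ are $O(k\alpha^2)$. For $s\in[0,1]$, define
\[
U^1:=\diag\big(k\log x_i+\tfrac12\log\theta\big),\qquad U:=(1-s)U^0+sU^1,
\]
\[
\cK:=I+(1-s)N+Y_1^Te^{2U}Y_1\succeq\tfrac12I .
\]
Let $\cW$ solve the equation in Lemma~\ref{lem.curv} with $\cW=\cK^{-1/2}$ at $\theta=\theta_0$, and set
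\[
\hat G:=e^UY_1\cW,\qquad \Pi:=\hat G\hat G^T .
\]

Let $\xi_i:=k|x_i-1|$. The numbers $x_i$ lie in a fixed compact subset of $(0,\infty)$, the quantities $x_i-1$ and $\log x_i$ have the same sign, and
\[
U^0_{ii}-U^1_{ii}=k(x_i-1-\log x_i)-\tfrac12\log x_i .
\]
Consequently,
\begin{equation}\label{eq.U}
|U_{ii}|\ge c\,\xi_i-C,\qquad |\partial_sU_{ii}|\le \frac{C(\xi_i+\xi_i^2)}{k},\qquad \norm{\partial_sU}+\norm{\partial_\theta U}\le Ck .
\end{equation}
Moreover, $e^{2U}=O(\alpha)$ at $\theta_0$, where all $x_i\le1/2$, and $e^{-2U}=O(\alpha)$ at $\theta_1$, where all $x_i\ge2$.

\emph{Step 2: the curvature is small.} The matrix inversion lemma gives
\[
I-\Pi=\big(I+e^UY_1(I+(1-s)N)^{-1}Y_1^Te^U\big)^{-1}.
\]
By the assumptions on $Y_1$,
\begin{equation}\label{eq.Pi}
(I+Ce^{2U})^{-1}\preceq I-\Pi\preceq(I+ce^{2U})^{-1}.
\end{equation}
In particular, $\norm{\hat G}\le1$ and $\Pi^2\preceq\Pi$. For each $j$, it follows that
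\begin{equation}\label{eq.off}
\sum_{i\ne j}\Pi_{ij}^2\le\Pi_{jj}(1-\Pi_{jj})\le Ce^{-2|U_{jj}|}.
\end{equation}
We have $S_s=2\hat G^T(\partial_sU)\hat G+O(k\alpha^2)$ and $S_\theta=2\hat G^T(\partial_\theta U)\hat G+O(k\alpha^2)$. Thus Lemma~\ref{lem.curv} yields
\[
\partial_\theta A=-\hat G^T\big((\partial_\theta U)\Pi(\partial_sU)-(\partial_sU)\Pi(\partial_\theta U)\big)\hat G+O(k^2\alpha^2).
\]
The diagonal of $\Pi$ cancels in this expression. By~\eqref{eq.U} and~\eqref{eq.off},
\[
\norm{\partial_\theta A}\le C\sum_{j=1}^{r^\star}(\xi_j+\xi_j^2)e^{-c\xi_j}+Ck^2\alpha^2 .
\]
Since $\xi_j=k|\lambda_j\theta-1|$, the integral of the right-hand side over $[\theta_0,\theta_1]$ is $O(1/k)$. At $\theta_0$, we have $\cK=I+O(\alpha)$ and $\partial_s\cK=O(k\alpha)$, so $A(s,\theta_0)=O(k\alpha)$. Therefore $A(s,\theta_1)=O(1/k)$, uniformly in $s$.

Lemma~\ref{lem.curv} also gives
\[
\partial_s\hat G=(I-\Pi)(\partial_sU)\hat G+\hat GA+O(k\alpha^2).
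\]
At $\theta_1$, \eqref{eq.Pi} implies $I-\Pi=O(\alpha)$. Integrating over $s$, we conclude that
\begin{equation}\label{eq.ends}
\hat G(1,\theta_1)-\hat G(0,\theta_1)=O(1/k).
\end{equation}

\emph{Step 3: the end $s=1$.} Here $e^UY_1=\theta^{k+1/2}\Lambda_1^kY_1$. The matrices $\cK(1,\theta)$ commute, so $\cW=\cK^{-1/2}$ for all $\theta$. A singular value decomposition of $\Lambda_1^kY_1$ then shows that $\hat G=\Pi^{1/2}\pol(\Lambda_1^kY_1)$. Hence
\begin{equation}\label{eq.end1}
\hat G(1,\theta_1)=\pol(\Lambda_1^kY_1)+O(\alpha).
\end{equation}

\emph{Step 4: the end $s=0$.} Since $K\succeq I$, we have $\norm{W}\le1$ and $\norm{\dot W}\le\frac12\norm{\dot K}\le\kappa^2\alpha^2e^{2\kappa t}$. Thus $W(k\theta_0)=I+O(\alpha)$. The matrices $W(k\theta)$ and $\cW(0,\theta)$ solve the same linear equation, so they differ by a constant right factor $I+O(\alpha)$. With $T:=k\theta_1$, Proposition~\ref{prop.W} gives
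\begin{equation}\label{eq.end0}
\hat G(0,\theta_1)=\Lambda_1^{-1/2}Z_1(T)+O(\alpha).
\end{equation}

It remains to bound the motion after time $T$. Let $P_1:=Z_1Z_1^T$, $P_0:=Z_1Z_2^T$, $\eta:=\norm{P_1^{-1}(0)P_0(0)}$, and
\[
l(t):=\big(\norm{P_1^{-1}(0)-\Lambda_1^{-1}}+2t\eta^2\big)e^{-2\lambda_{r^\star}t}.
\]
By~\cite[Theorem~1]{source}, whenever $l(t)\le1/(2\lambda_1)$,
\[
\norm{P_1(t)-\Lambda_1}\le2\lambda_1^2\,l(t),\qquad \norm{P_0(t)}\le2\lambda_1\eta\, e^{-\lambda_{r^\star}t}.
\]
Here $\eta\le\kappa^2$, $\norm{P_1^{-1}(0)}\le\kappa^2\alpha^{-2}$, and $\alpha^{-2}=e^{T/\kappa}$. Hence $l(t)\le Ce^{-t/\kappa}$ for $t\ge T$, and both bounds apply. Also, $\norm{Z_2}\le\kappa\alpha$ by Proposition~\ref{prop.W}. For $t\ge T$, it follows that
\[
\dot Z_1=(\Lambda_1-P_1)Z_1-P_0Z_2=O(e^{-t/\kappa}).
\]
Therefore $\Lambda_1^{-1/2}Z_1(T)=G(\alpha Y)+O(\alpha^2)$. Combining this with~\eqref{eq.ends}--\eqref{eq.end0} proves the theorem. \qed

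\subsubsection{Proof of Corollary~\ref{cor.GS}}

Let $D_0$ be the block diagonal part of $L_0$. Then
\[
\Lambda_1^kY_1=T_kC_kQ_0,\qquad T_k:=\Lambda_1^kL_0\Lambda_1^{-k}D_0^{-1},\qquad C_k:=D_0\Lambda_1^k .
\]
The matrix $C_k$ is symmetric positive definite. Since the eigenvalues decrease from block to block, $T_k\to I$ as $k\to\infty$. By Theorem~\ref{thm.small}, it suffices to show that $\pol(T_kC_k)\to I$.

This follows from the stability of the polar factor under multiplicative perturbations~\cite{rcli}, for which we include a short argument. Let $(I+s(T_k-I))C_k=HO$, $s\in[0,1]$, be the polar decomposition, with $H\succ0$ and $O(0)=I$. Let $\Omega:=(\partial_sO)O^T$ and $\Xi:=(T_k-I)(I+s(T_k-I))^{-1}$. Differentiation gives
\[
H\Omega+\Omega H=\Xi H-H\Xi^T .
\]
In an eigenbasis of $H$, this implies $|\Omega_{ij}|\le|\Xi_{ij}|+|\Xi_{ji}|$. Hence $\norm{O(1)-I}_F\le2\max_s\norm{\Xi}_F\to0$. \qed

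\end{document}
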